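# A necessary and sufficient condition for the global solution of the maximal correlation problem with any number of sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal correlation problem (MCP) maximizes a positive definite quadratic form $x^\top Ax$ over a product of $m$ unit spheres. When $m=2$, or when $A$ is nonnegative, a stationary point is a global maximizer exactly when $A-\Lambda$ is negative semi-definite, where $\Lambda$ holds its multivariate eigenvalues. For general $A$ this test fails from $m=3$ on. We give an extension that is necessary and sufficient for every positive definite $A$ and every $m\ge2$. The space is cut into affine slices in $2m-4$ adaptive rounds, each fixing the values of at most $(m+1)\sqrt{2m}$ linear forms, and the semi-definiteness test is applied on each slice with its own multipliers. There are in general infinitely many slices, but the numbers of rounds and forms do not depend on the number of variables. The same argument gives an S-lemma for any $m\ge2$ strict quadratic inequalities. The number of rounds is optimal up to a constant factor: for $m\ge11$, at least $\lfloor (m-1)/5\rfloor$ rounds are needed if the number of forms per round is bounded in terms of $m$. We also show that $A-\Lambda$ has at most $m-2$ positive eigenvalues at a global maximizer, and that the global maximum can be found to relative accuracy $\varepsilon$ by exactly solving a number of semidefinite programs that depends only on $m$ and $\varepsilon$.

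**Keywords** Maximal correlation problem · Multivariate eigenvalue problem · Global optimality condition · S-lemma · Semidefinite relaxation · Branching · Fixed point index

## 1 Introduction

Canonical correlation analysis, due to Hotelling [13], relates two sets of random variables through their most correlated linear combinations. Horst [12] extended it to $m$ sets, and the resulting optimization problem is the maximal correlation problem (MCP). Its statistical interpretation belongs to the global maximizer, so one wants to know how a global maximizer can be recognized.

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite. Split $x\in\mathbb R^n$ into $m\ge2$ blocks $x_i\in\mathbb R^{n_i}$, and let $P_i$ be the orthogonal projector onto the $i$th block. The MCP is

$$
r^*:=\max_{x\in\mathcal M} r(x),\qquad r(x):=x^\top Ax,\qquad \mathcal M:=\{x:\|x_i\|=1,\ i=1,\dots,m\}. \tag{1.1}
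$$

Any symmetric matrix can be made positive definite by adding a multiple of the identity, which does not change the maximizers. Since $r$ is convex, $r^*$ is also the maximum of $r$ over the product of balls $\mathcal B:=\{x:\|x_i\|\le1\text{ for all }i\}$.

The stationary points of (1.1) solve the multivariate eigenvalue problem (MEP)

$$
Ax=\Lambda x,\qquad x\in\mathcal M,\qquad \Lambda=\sum_{i=1}^m\lambda_iP_i. \tag{1.2}
$$

The $\lambda_i$ are the multivariate eigenvalues, and their sum is $r(x)$. Throughout, $\Lambda$ denotes a matrix of the form $\sum_i\lambda_iP_i$, whether or not it comes from a solution of (1.2). The Horst–Jacobi iteration and its relatives [9,12,21] compute solutions of (1.2), which need not be global maximizers.

A solution $(x^*,\Lambda^*)$ of (1.2) is global if

$$
A-\Lambda^*\preceq0. \tag{1.3}
$$

Hanafi and Ten Berge [11] proved that (1.3) is also necessary when $m=2$ or when $A$ has positive entries. Zhang, Liao and Sun [22] extended this to nonnegative $A$. They also gave a $3\times3$ example with three sets in which (1.3) fails at the global maximizers, and left the generalization of the optimality condition open. That is the problem treated here.

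Relevant work on general matrices follows three lines. The first concerns algorithms. The MCP is NP-hard when $m$ is part of the input [18]. Problems with a fixed number of quadratic constraints can be solved in polynomial time by real algebraic methods [5,7,10], and hierarchies of semidefinite relaxations have been developed for the MCP and its tensor version [23]. These methods do not give a condition on multipliers of the kind (1.3).

The second line concerns such conditions. The S-lemma and Yuan's lemma [17,20] settle the case of two quadratic forms. With one more form, the Hessian of the Lagrangian can have one eigenvalue of the wrong sign at a global solution [16,20], and the necessary and the sufficient conditions on this Hessian no longer agree.

The third line is topological. Agrachev [1] and Agrachev and Lerario [2] obtain the homology of a set defined by quadratic inequalities from the inertia and the eigenspace bundles of the associated pencil. Blekherman and Dunbar [8] derive explicit emptiness criteria for three quadrics from this theory.

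We keep the test (1.3), but apply it on subspaces whose codimension is bounded in terms of $m$. A *slice* is a nonempty affine subspace $F\subseteq\mathbb R^n$, and $L(F):=F-F$ is its direction space. Put

$$
\beta(F):=\min\Big\{\sum_{i=1}^m\lambda_i:\ \lambda_i\ge0,\ \ x^\top(A-\Lambda)x\le0\ \text{ for all }x\in\operatorname{span}F\Big\}. \tag{1.4}
$$

Then $r(x)\le\beta(F)$ for all $x\in F\cap\mathcal B$. Condition (1.3) is equivalent to $r(x^*)=\beta(\mathbb R^n)$.

A *branching scheme* of depth $T$ and width $w$ starts from $F_0=\mathbb R^n$. In each of $T$ rounds it assigns a matrix $U\in\mathbb R^{n\times w}$ to every current slice $F$, and replaces $F$ by its *children*, the nonempty sets $\{x\in F:U^\top x=c\}$ with $c\in\mathbb R^w$. A sequence $F_0\supseteq\dots\supseteq F_T$ obtained in this way is a *branch*, and $F_T$ is a *leaf*. The leaves partition $\mathbb R^n$, so the supremum of $\beta$ over the leaves is at least $r^*$.

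Our main result (Theorem 3.3) is that an explicit scheme with $T=2m-4$ and $w=(m+1)\lfloor\sqrt{2m}\rfloor$ gives equality, for all $A$ and all block sizes. In particular,

$$
r^*=\inf_{U_1}\sup_{c_1}\ \cdots\ \inf_{U_{T}}\sup_{c_{T}}\ \beta\big(\{x:U_t^\top x=c_t,\ t=1,\dots,T\}\big), \tag{1.5}
$$

where each $c_t$ ranges over the values consistent with the earlier ones. For $m=2$ there is no branching, and (1.5) is the two-set theorem of [11]. With $w=n$ a single round would trivially suffice. The content of (1.5) is that $T$ and $w$ are independent of $n$ and the equality is exact.

Our second result (Theorem 4.3) is that the alternation in (1.5) cannot be removed. If $w$ is to be independent of $n$, then $T$ must grow linearly with $m$.

Branching along directions taken from a semidefinite solution is an established computational device [19], and Anstreicher [3] found it very effective for two trust regions. Conditioning on a few quantities is also used to round relaxations approximately [4]. We know of no earlier proof that a number of linear forms depending only on $m$ closes the duality gap exactly for arbitrary $m$.

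The rest of the paper is arranged as follows. Section 2 proves a theorem of the alternative that explains both known cases of (1.3) and gives a sharp necessary condition. Section 3 establishes the global optimality condition and its analogue for general quadratic inequalities. Section 4 proves the lower bound on the number of rounds. Section 5 derives a finite approximate version, and Section 6 concludes.

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the eigenvalues of a symmetric matrix $M$, and $\iota(M)$ for the number of positive ones. The matrix $M_+$ is obtained from $M$ by replacing its negative eigenvalues by zero. Finally, $\langle M,X\rangle:=\operatorname{tr}(MX)$.

## 2 A theorem of the alternative for $m$ quadratic forms

Let $M_1,\dots,M_m\in\mathbb R^{N\times N}$ be symmetric, with $m\ge2$, and consider the system

$$
x^\top M_ix>0,\qquad i=1,\dots,m. \tag{2.1}
$$

For the MCP we take $M_i=A-cP_i$ with $c>0$. Scaling $x$ so that $\max_i\|x_i\|=1$ shows that (2.1) is then solvable if and only if $c<r^*$.

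Let $\Delta:=\{\omega\in\mathbb R^m:\omega\ge0,\ \sum_i\omega_i=1\}$, and put

$$
M(\omega):=\sum_{i=1}^m\omega_iM_i,\qquad K:=\{\omega\in\Delta:\iota(M(\omega))\le m-2\}.
$$

The set $K$ is compact and may be empty. The next theorem says that a common positive vector exists as soon as positive vectors can be chosen continuously over $K$. For $m=2$ it is Yuan's lemma [20]. The idea of studying (2.1) through the positive eigenspaces of $M(\omega)$ is Agrachev's [1,2]. We give a direct proof of the statement that we need.

**Theorem 2.1** *System (2.1) is solvable if and only if there is a continuous map $v:K\to\mathbb R^N$ with $v(\omega)^\top M(\omega)v(\omega)>0$ for all $\omega\in K$.*

*Proof* A solution of (2.1) gives a constant map $v$. We prove the converse in three steps.

*Step 1: reductions.* Padding the matrices with zeros, we may assume $N\ge m$. By the Stone–Weierstrass theorem we may assume that $v$ is polynomial, and hence defined on all of $\Delta$. If $K$ is empty, take $v=0$. The hypothesis becomes

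$$
\max\{\sigma_{m-1}(M(\omega)),\ v(\omega)^\top M(\omega)v(\omega)\}>0\qquad\text{for all }\omega\in\Delta. \tag{2.2}
$$

By compactness, (2.2) remains true when each $M_i$ is replaced by $M_i-\delta I$ and $v$ by $v+g$, for all small $\delta>0$ and $g\in\mathbb R^N$. A solution of the shifted system solves (2.1). After such a shift, with $K$ redefined accordingly, we may assume that $M_1$ is nonsingular. Then $\det M(\omega)$ does not vanish identically on $\Delta$.

*Step 2: a field with finitely many zeros.* Let $E(\omega)$ be the range of $M(\omega)_+$, and define

$$
y(\omega):=M(\omega)_+\big(v(\omega)+g\big)\in E(\omega).
$$

This map is continuous and semialgebraic in $(\omega,g)$. For small $g$, (2.2) shows that $y$ has no zero on $K$. Divide $\Delta\setminus K$ into three semialgebraic sets:

- $\Delta_1$ consists of the relative interior points of $\Delta$ with $\iota(M(\omega))=m-1$ and $\det M(\omega)\ne0$.
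- $\Delta_2$ consists of the other points with $\iota(M(\omega))=m-1$. It has dimension at most $m-2$.
- $\Delta_3$ consists of the points with $\iota(M(\omega))\ge m$. It has dimension at most $m-1$.

For fixed $\omega$, the vectors $g$ with $y(\omega)=0$ form an affine space of dimension $N-\iota(M(\omega))$. Hence the pairs $(\omega,g)$ with $\omega\in\Delta_2\cup\Delta_3$ and $y(\omega)=0$ form a semialgebraic set of dimension at most $N-1$. For almost every $g$, therefore, $y$ has no zero on $\Delta_2\cup\Delta_3$.

Over the relatively open set $\Delta_1$, the spaces $E(\omega)$ form a smooth vector bundle of rank $m-1$, and $y$ is a smooth section. For each $\omega$ the map $g\mapsto y(\omega)$ is onto $E(\omega)$. By parametric transversality, the zeros of $y$ in $\Delta_1$ are transversal for almost every $g$.

Fix a small $g$ with both properties, and let $H:=\{h\in\mathbb R^m:\sum_ih_i=0\}$. Every zero $\omega_0$ of $y$ lies in the relative interior of $\Delta$, and the derivative of $y$ at $\omega_0$ is an isomorphism $J:H\to E(\omega_0)$. The zeros are isolated and form a compact set, so there are finitely many.

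*Step 3: parity.* Suppose that (2.1) has no solution. Put $q(x):=(x^\top M_ix)_{i=1}^m$, and let $\psi(x)$ be the orthogonal projection of $q(x)$ onto $H$. For every nonzero $x\in E(\omega)$,

$$
\min_iq_i(x)\le0<\omega^\top q(x). \tag{2.3}
$$

In particular the entries of $q(x)$ are not all equal, so $\psi(x)\ne0$.

Let $\pi$ be the nearest point projection onto $\Delta$, and define the continuous map

$$
G:\Delta\to\Delta,\qquad G(\omega):=\pi\big(\omega-q(y(\omega))\big).
$$

A point $\omega$ is fixed by $G$ exactly when $\min_iq_i(y(\omega))\ge\omega^\top q(y(\omega))$. By (2.3), the fixed points are exactly the zeros of $y$. None lies on the boundary of $\Delta$. The straight line homotopy from $G$ to the constant map at the barycenter then shows that their fixed point indices add up to $1$.

Near a fixed point $\omega_0$, the projection $\pi$ agrees with the projection onto the affine hull of $\Delta$. Thus, for $\omega=\omega_0+h$ with small $h\in H$,

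$$
\omega-G(\omega)=\psi(y(\omega))=\psi(Jh)+O(\|h\|^3).
$$

The homogeneous quadratic map $h\mapsto\psi(Jh)$ from $H$ to $H$ vanishes only at $0$. So the index of $\omega_0$ is the local degree of this map. That degree is even, because the preimages of a nonzero regular value come in pairs $\pm h$. A sum of even numbers cannot be $1$, and this contradiction completes the proof. □

If $M(\omega)_+g\ne0$ throughout $K$ for one fixed vector $g$, then Theorem 2.1 applies with $v(\omega)=M(\omega)_+g$. This recovers the nonnegative case of [22]. Indeed, let $A$ be nonnegative, let $0<c<\beta(\mathbb R^n)$, and take $M_i=A-cP_i$. Every $M(\omega)$ has a positive largest eigenvalue, with a nonnegative eigenvector. Hence $g=(1,\dots,1)^\top$ works, and $c<r^*$. It follows that $r^*=\beta(\mathbb R^n)$.

Another choice of $g$ gives a necessary condition for every $A$. For $m=2$ it is (1.3), and for $m=3$ it parallels [16,20]. The second-order conditions alone give the bound $m-1$.

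**Corollary 2.2** *If $(x^*,\Lambda^*)$ solves (1.2) and $x^*$ is a global maximizer, then $A-\Lambda^*$ has at most $m-2$ positive eigenvalues.*

*Proof* Take $M_i=A-r^*P_i$, so that $M(\omega)=A-\Lambda$ with $\lambda_i=r^*\omega_i$. Then ${x^*}^\top M(\omega)x^*=0$ and $M(\omega)x^*=(\Lambda^*-\Lambda)x^*$. If $M(\omega)_+x^*=0$, the first identity forces $M(\omega)x^*=0$, and the second then gives $\Lambda=\Lambda^*$.

Suppose that $\iota(A-\Lambda^*)\ge m-1$. Then $M(\omega)_+x^*\neq0$ throughout $K$. By Theorem 2.1, system (2.1) is solvable with $c=r^*$, which is impossible. □

*Example 1* The bound is attained for every $m$. Let all $n_i=1$, let $b=(1,\dots,1,2-m)^\top$, and let $A=\gamma I-bb^\top$ with $\gamma>\|b\|^2$. On $\mathcal M$ the number $b^\top x$ is an odd integer, so $x^*=(1,\dots,1)^\top$ is a global maximizer. Here $A-\Lambda^*=\operatorname{diag}(b)-bb^\top$. This matrix is positive definite on the $(m-2)$-dimensional space $\{x:x_m=0,\ \sum_ix_i=0\}$.

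## 3 Global optimality for the MCP with general $A$

### 3.1 Chains of slices

The following lemma is the main step. It turns solutions of the semidefinite relaxation of (2.1) on a short chain of slices into a solution of (2.1) itself.

**Lemma 3.1** *Let $T=2m-4$, and let $F_0\supseteq\dots\supseteq F_T$ be slices of $\mathbb R^N$ with direction spaces $L_t$. Let $X_0,\dots,X_T$ be positive semi-definite matrices with ranges $Z_t\subseteq\operatorname{span}F_t$. Suppose that for all $i=1,\dots,m$,*

$$
\langle M_i,X_t\rangle>0\qquad(0\le t\le T), \tag{3.1}
$$

$$
h^\top M_iz=0\quad\text{for all }h\in L_{t+1},\ z\in Z_t\qquad(0\le t<T). \tag{3.2}
$$

*Then (2.1) has a solution in $V:=Z_0+\dots+Z_T$.*

*Proof* Write $X_t=WW^\top$. The space $L_t$ has codimension at most one in $\operatorname{span}F_t$. After multiplying $W$ on the right by an orthogonal matrix, all its columns except possibly the first lie in $L_t$. The first column lies in $L_t$ or is a nonzero multiple of a point of $F_t$. Thus

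$$
X_t=s_t\mu_t\mu_t^\top+Y_t,\qquad Y_t\succeq0,\qquad \operatorname{range}Y_t\subseteq L_t\cap Z_t, \tag{3.3}
$$

where either $s_t>0$ and $\mu_t\in F_t\cap Z_t$, or $s_t=0$ and $\mu_t=0$.

Fix a point $\bar x\in F_T$, and define the continuous functions

$$
a_t(\omega):=\mu_t^\top M(\omega)\mu_t,\qquad b_t(\omega):=\mu_t^\top M(\omega)\bar x .
$$

If $t<t'$ and $s_{t'}>0$, then $\mu_{t'}-\bar x\in L_{t'}\subseteq L_{t+1}$. By (3.2),

$$
\mu_t^\top M(\omega)\mu_{t'}=b_t(\omega). \tag{3.4}
$$

Now put

$$
\theta_t:=\max\{0,\min\{a_t,b_t\}\}\quad(t<T),\qquad \theta_T:=\max\{0,a_T\},\qquad v(\omega):=\sum_{t=0}^T\theta_t(\omega)\mu_t .
$$

The map $v:\Delta\to V$ is continuous. Since $\theta_{t'}>0$ implies $s_{t'}>0$, identity (3.4) gives

$$
v^\top M(\omega)v=\sum_t\theta_t^2a_t+2\sum_{t<t'}\theta_t\theta_{t'}b_t .
$$

Every term is nonnegative, and the sum is positive as soon as one $\theta_t$ is positive.

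We apply Theorem 2.1 to the restrictions of the forms to $V$. Fix $\omega$ such that the restriction of $M:=M(\omega)$ to $V$ has at most $m-2$ positive eigenvalues. It suffices to show that some $\theta_t(\omega)$ is positive. Note that $\langle M,X_t\rangle>0$ for all $t$, by (3.1). Let $\iota_t$ be the number of positive eigenvalues of the restriction of $M$ to $L_t\cap V$. Then

$$
m-2\ge\iota_0\ge\iota_1\ge\dots\ge\iota_T\ge0 .
$$

If $\iota_T=0$, then $\langle M,Y_T\rangle\le0$. So (3.3) gives $a_T>0$, and $\theta_T>0$.

Otherwise the $m-1$ numbers $\iota_0,\iota_2,\dots,\iota_{2m-4}$ all lie in $\{1,\dots,m-2\}$. Hence $\iota_t=\iota_{t+2}$ for some $t\le T-2$. We claim that

$$
h^\top Mh\le0\qquad\text{for all }h\in L_t\cap(Z_t+Z_{t+1}). \tag{3.5}
$$

By (3.2), such an $h$ is $M$-orthogonal to $L_{t+2}$. If $h^\top Mh>0$, we could adjoin $h$ to a positive definite subspace of $L_{t+2}\cap V$ of dimension $\iota_{t+2}$. This would give a positive definite subspace of $L_t\cap V$ of dimension $\iota_t+1$, which is impossible. So (3.5) holds.

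Applied to the ranges of $Y_t$ and $Y_{t+1}$, (3.5) gives $\langle M,Y_t\rangle\le0$ and $\langle M,Y_{t+1}\rangle\le0$. By (3.3), the numbers $s_t,s_{t+1},a_t,a_{t+1}$ are all positive. In particular $\mu_t$ and $\mu_{t+1}$ both lie in $F_t$, so (3.5) applies to $h=\mu_{t+1}-\mu_t$. Together with (3.4), this yields

$$
2b_t\ge a_t+a_{t+1}>0 .
$$

Therefore $\theta_t>0$, as required. □

### 3.2 The optimality condition

To keep the width small we use the rank bound of Barvinok [6] and Pataki [15].

**Lemma 3.2** *If $m$ linear equations in a symmetric matrix have a positive semi-definite solution, then the set of such solutions has an extreme point. Every extreme point has rank $\rho$ with $\rho(\rho+1)/2\le m$, and in particular $\rho\le\sqrt{2m}$.*

The dual of the semidefinite program (1.4) is

$$
\beta(F)=\max\{\langle A,X\rangle:\ X\succeq0,\ \operatorname{range}X\subseteq\operatorname{span}F,\ \langle P_i,X\rangle\le1\ \text{for all }i\}. \tag{3.6}
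$$

Both programs are strictly feasible on $\operatorname{span}F$, so the two values agree and are attained. Fixing the numbers $\langle P_i,X\rangle$ at their values for an optimal solution and passing to an optimal extreme point, we obtain an optimal $X$ of rank at most $\sqrt{2m}$.

The following rule has width $w_m:=(m+1)\lfloor\sqrt{2m}\rfloor$. It uses no knowledge of $r^*$.

> **Algorithm 1** One round of branching at a slice $F$.
>
> 1. Compute an optimal solution $X$ of (3.6) of rank $\rho\le\sqrt{2m}$.
> 2. Choose a basis $z_1,\dots,z_\rho$ of the range of $X$.
> 3. Let the columns of $U$ be $Az_j,\ P_1z_j,\dots,P_mz_j$ for $j=1,\dots,\rho$, padded with zero columns.
> 4. The children of $F$ are the nonempty sets $\{x\in F:U^\top x=c\}$.

**Theorem 3.3** *Let $A$ be symmetric positive definite, let $m\ge2$, and let the block sizes be arbitrary. Apply Algorithm 1 for $T=2m-4$ rounds, starting from $\mathbb R^n$.*

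*(i) Along any branch $F_0\supseteq\dots\supseteq F_T$, let $X_t$ be the matrix given by step 1 at $F_t$, and let $V$ be the sum of the ranges of $X_0,\dots,X_T$. Then $\dim V\le(2m-3)\sqrt{2m}$, and*

$$
\beta(F_T)\le\max_{x\in V\cap\mathcal B}r(x)\le r^* .
$$

*(ii) The maximum of $\beta$ over the leaves equals $r^*$. In particular, (1.5) holds.*

*(iii) A point $x^*\in\mathcal M$ is a global maximizer of the MCP if and only if for every leaf $F$ there are $\lambda_1,\dots,\lambda_m\ge0$ such that*

$$
\sum_{i=1}^m\lambda_i=r(x^*)\qquad\text{and}\qquad A-\Lambda\ \text{ is negative semi-definite on }\operatorname{span}F. \tag{3.7}
$$

*Proof* (i) The dimension bound follows from the rank bound. For the first inequality we may assume $\beta(F_T)>0$. Take any $c$ with $0<c<\beta(F_T)$, and put $M_i=A-cP_i$. Since $F_t\supseteq F_T$,

$$
\langle M_i,X_t\rangle\ge\beta(F_t)-c\ge\beta(F_T)-c>0,
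$$

which is (3.1). Step 3 of Algorithm 1 ensures (3.2). Lemma 3.1 gives $x\in V$ with $r(x)>c\max_i\|x_i\|^2$. After scaling, $x\in V\cap\mathcal B$ and $r(x)>c$. Now let $c$ tend to $\beta(F_T)$. The second inequality holds because $r^*$ is the maximum of $r$ on $\mathcal B$.

(ii) Every leaf has $\beta\le r^*$ by (i). A leaf that contains a global maximizer has $\beta\ge r^*$, and this is true for any branching scheme.

(iii) If $r(x^*)=r^*$, then $\beta(F)\le r(x^*)$ for every leaf. Take optimal multipliers in (1.4) and increase one of them until the sum is $r(x^*)$. This gives (3.7). Conversely, any $x\in\mathcal M$ lies in some leaf, and (3.7) for that leaf gives $r(x)\le\sum_i\lambda_i=r(x^*)$. □

*Example 2* The counterexample to (1.3) in [22] has $n_1=n_2=n_3=1$ and

$$
A=\begin{pmatrix}3&1&1\\1&4&-1\\1&-1&5\end{pmatrix},\qquad x^*=(1,1,1)^\top,\qquad r(x^*)=14 .
$$

Here one round, fixing $x_1$ and $x_2$, already gives a certificate of the form (3.7). Each leaf lies in a plane $x_2=\tau x_1$ or $x_1=\tau x_2$ with $|\tau|\le1$. On these planes we have, respectively,

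$$
\begin{aligned}
x^\top(A-\Lambda)x&=-(1-\tau)(x_1-x_3)^2&&\text{for }\Lambda=\operatorname{diag}(4+\tau,\ 4,\ 6-\tau),\\
x^\top(A-\Lambda)x&=-(1-\tau)(x_2+x_3)^2&&\text{for }\Lambda=\operatorname{diag}(3,\ 5+\tau,\ 6-\tau).
\end{aligned}
$$

The multipliers always add up to $14$, so $x^*$ is global. The first family joins the two matrices $\operatorname{diag}(5,4,5)$ and $\operatorname{diag}(3,4,7)$ of multivariate eigenvalues found in [22].

### 3.3 General quadratic inequalities

Lemma 3.1 does not use the block structure. It therefore gives an S-lemma for any number of strict inequalities, with no assumption of convexity, boundedness or genericity.

**Theorem 3.4** *Let $f_1,\dots,f_m$ be real polynomials of degree at most two on $\mathbb R^n$, where $m\ge2$. Exactly one of the following holds.*

*(a) There is a point $x$ with $f_i(x)>0$ for all $i$.*

*(b) There is a branching scheme of depth $2m-4$ and width $m\lfloor\sqrt{2m}\rfloor$ such that on each leaf some convex combination of $f_1,\dots,f_m$ is nonpositive.*

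*Proof* Since the leaves cover $\mathbb R^n$, (a) and (b) exclude each other. Suppose that (a) fails. Identify $\mathbb R^n$ with the hyperplane $F_0=\{x_0=1\}$ in $\mathbb R^{n+1}$, and write $f_i(x)=x^\top M_ix$ there. The solution set of (2.1) is open and invariant under multiplication by nonzero scalars. It misses $F_0$, so it is empty.

Call a slice $F\subseteq F_0$ *certified* if some $M(\omega)$ with $\omega\in\Delta$ is negative semi-definite on $\operatorname{span}F$. At a certified slice take $U=0$. If $F$ is not certified, then by the separation theorem the convex cone

$$
\{(\langle M_i,X\rangle)_{i=1}^m:\ X\succeq0,\ \operatorname{range}X\subseteq\operatorname{span}F\}
$$

meets the open positive orthant. By Lemma 3.2, some such $X$ of rank at most $\sqrt{2m}$ has $\langle M_i,X\rangle>0$ for all $i$. Branch on the vectors $M_iz_j$, where the $z_j$ form a basis of its range.

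If some leaf were not certified, no slice on its branch would be certified. Lemma 3.1 would then give a solution of (2.1). Hence every leaf is certified, and (b) holds. □

For example, consider maximizing a quadratic $f$ subject to $k\ge1$ quadratic constraints $g_i\ge0$. Suppose that the feasible set is the closure of the strictly feasible set. A feasible $x^*$ is then a global maximizer if and only if (b) holds for $f-f(x^*),g_1,\dots,g_k$. The depth is $2k-2$.

## 4 A lower bound on the number of rounds

It is natural to ask whether one round would do, given enough well chosen forms. We show that, when the width is independent of $n$, the depth must grow linearly with $m$.

The construction is a quadratic version of pointer chasing, a standard device for lower bounds on rounds in communication complexity [14]. The variables are arranged in layers of small cells. The contents of the occupied cell in one layer determine which cell is occupied in the next, and a scheme of small width can follow only one such link per round.

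Fix integers $R\ge1$, $m\ge5R+6$ and $w\ge1$. In this section the constants in $O(\cdot)$ depend only on $m$. For a small $\delta>0$ put

$$
\delta_j:=\delta^{6^{R-j}},\qquad \varepsilon_j:=\delta_j^{5/2},\qquad j=1,\dots,R .
$$

Both sequences increase with $j$. Let $G_j$ be a maximal $\delta_j$-separated subset of the unit sphere $S^3\subset\mathbb R^4$. Its cardinality lies between two positive constant multiples of $\delta_j^{-3}$. Let $G_0$ consist of one point.

For $\xi=(a,b)\in\mathbb R\times\mathbb R^3$ put $\zeta(\xi):=(a^2-\|b\|^2,\ 2ab)\in\mathbb R^4$. Then $\|\zeta(\xi)\|=\|\xi\|^2$, and $\zeta$ maps $S^3$ onto $S^3$.

The variable $u\in\mathbb R^N$ consists of one *cell* $u_{j,g}\in\mathbb R^4$ for each $j=0,\dots,R$ and each $g\in G_j$. The cells with first index $j$ form *layer* $j$. Define

$$
p_j:=\sum_{g\in G_j}\|u_{j,g}\|^2,\qquad z_j:=\sum_{g\in G_j}\zeta(u_{j,g}),\qquad s_j:=\sum_{g\in G_j}\|u_{j,g}\|^2g .
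$$

Let $\nu_1,\dots,\nu_5\in S^3$ be the vertices of a regular simplex. Table 1 lists $5R+6$ quadratic forms in $u$, each with a tolerance.

**Table 1** The forms used in the lower bound, with $k=1,\dots,5$

| Form | Tolerance |
|---|---|
| $p_0$ | $\varepsilon_1$ |
| $\frac12\big(p_{j-1}+p_j+\nu_k^\top(z_{j-1}-s_j)\big)$, for $j=1,\dots,R$ | $\varepsilon_j$ |
| $p_R+\nu_k^\top z_R$ | $\varepsilon_R$ |

Repeat the first form if necessary to obtain $m$ forms $e_1,\dots,e_m$, with tolerances $\tau_1,\dots,\tau_m$. Since $\|z_j\|\le p_j$ and $\|s_j\|\le p_j$, each $e_i$ is positive semi-definite. Since $\sum_k\nu_k=0$, their sum is positive definite.

**Lemma 4.1** *If $\delta$ is small enough in terms of $m$, no $u$ satisfies $|e_i(u)-1|\le2m\tau_i$ for all $i$.*

*Proof* Suppose that $u$ does. The $\nu_k$ add up to zero and span $\mathbb R^4$, and the $\varepsilon_j$ increase. Hence, for $j=1,\dots,R$,

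$$
p_{j-1},\,p_j=1+O(\varepsilon_j),\qquad \|z_{j-1}-s_j\|=O(\varepsilon_j),\qquad \|z_R\|=O(\varepsilon_R). \tag{4.1}
$$

Put $D_j:=p_j^2-\|z_j\|^2$. Layer $0$ has one cell, so $D_0=0$. For $j\ge1$ let $\Gamma_j:=\sum_{g\ne g'}\|u_{j,g}\|^2\|u_{j,g'}\|^2$, the sum being over ordered pairs. Expanding the squares and using $1-g^\top g'\ge\delta_j^2/2$ for $g\ne g'$ gives

$$
D_j\le2\Gamma_j,\qquad p_j^2-\|s_j\|^2\ge\tfrac12\delta_j^2\,\Gamma_j .
$$

With (4.1), we obtain

$$
D_j\le4\delta_j^{-2}\big(p_j^2-\|s_j\|^2\big)\le4\delta_j^{-2}\big(D_{j-1}+O(\varepsilon_j)\big).
$$

Therefore $D_R=O\big(\sum_j\varepsilon_j\prod_{l\ge j}\delta_l^{-2}\big)$. With $\alpha=6^{R-j}\ge1$, the $j$th term is $\delta$ raised to the power $\alpha/2-2(\alpha-1)/5\ge1/2$. So $D_R=O(\delta^{1/2})$. But (4.1) also gives $D_R=1+O(\varepsilon_R)$. These estimates are incompatible for small $\delta$. □

**Lemma 4.2** *There is a constant $c_m>0$ such that, for $\delta\le c_mw^{-2}$, every branching scheme on $\mathbb R^N$ of depth $R$ and width $w$ has a leaf containing two points $u^+,u^-$ with*

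$$
\Big|\tfrac12\big(e_i(u^+)+e_i(u^-)\big)-1\Big|\le\tau_i,\qquad i=1,\dots,m. \tag{4.2}
$$

*Proof* We choose a branch $F_0\supseteq\dots\supseteq F_R$ and cells $g_j\in G_j$ inductively. Here $g_0$ is the only cell of layer $0$, and for a vector $\xi$ in that cell we write $\xi':=\xi$.

Suppose that $F_{j-1}$ and $g_{j-1}$ have been chosen. All children of $F_{j-1}$ have the same direction space $L_j$, which has codimension at most $Rw$. Inside the coordinate space of layer $j$, let $\Pi_j$ be the orthogonal projector whose kernel is the intersection of that space with $L_j$. Then $\operatorname{tr}\Pi_j\le Rw$. So there is a cell $g_j$ on which the $4\times4$ diagonal block of $\Pi_j$ has trace at most

$$
\eta_j:=Rw/|G_j|=O(w\delta_j^3).
$$

For a unit vector $\xi$ supported on this cell, put $\xi':=\xi-\Pi_j\xi$. This vector belongs to $L_j$ and is supported on layer $j$. We have $\|\Pi_j\xi\|^2\le\eta_j$, and the component of $\Pi_j\xi$ in the cell $g_j$ has norm at most $\eta_j$. The form $p_j$ and the coordinates of $z_j$ and $s_j$ have matrices of norm at most one that are block diagonal with respect to the cells. Each of them therefore changes by at most $3\eta_j$ when $\xi$ is replaced by $\xi'$. Hence

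$$
p_j(\xi')=1+O(\eta_j),\qquad z_j(\xi')=\zeta(\xi)+O(\eta_j),\qquad s_j(\xi')=g_j+O(\eta_j). \tag{4.3}
$$

Now choose a unit vector $\xi_{j-1}$ in the cell $g_{j-1}$ with $\zeta(\xi_{j-1})=g_j$. Put $u^{(j)}:=u^{(j-1)}+\xi'_{j-1}$, where $u^{(0)}:=0$. Since $u^{(j-1)}\in F_{j-1}$ and $\xi_{j-1}'\in L(F_{j-1})$, the point $u^{(j)}$ lies in $F_{j-1}$. Let $F_j$ be the child that contains it.

After round $R$, choose unit vectors $\xi_+,\xi_-$ in the cell $g_R$ with $\zeta(\xi_+)=-\zeta(\xi_-)$. The points $u^\pm:=u^{(R)}+\xi_\pm'$ lie in $F_R$. At both points $p_0=1$ and $z_0=g_1$. By (4.3), the forms in the second row of Table 1 equal $1+O(w\delta_j^3)$ at both points. Those in the third row have average $1+O(w\delta_R^3)$. Finally, $w\delta_j^3\le w\delta^{1/2}\varepsilon_j\le c_m^{1/2}\varepsilon_j$, so (4.2) holds when $c_m$ is small. □

**Theorem 4.3** *Let $R\ge1$, $m\ge5R+6$ and $w\ge1$. There is an MCP with $m$ sets, a positive definite matrix $A$ and $n=O(w^{6^R})$ variables for which every branching scheme of depth $R$ and width $w$ has a leaf $F$ with $\beta(F)>r^*$. The implied constant depends only on $m$.*

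*Consequently, for $m\ge11$, if (1.5) holds for all instances with $m$ sets and a width depending only on $m$, then $T\ge\lfloor(m-1)/5\rfloor$.*

*Proof* Take $\delta=c_mw^{-2}$, with $c_m$ small enough for both lemmas. Then $N=O(\delta_1^{-3})=O(w^{6^R})$. Put $S:=\sum_i\tau_i^{-1}-m$ and

$$
p^*:=\max\Big\{\sum_i\frac{e_i(u)}{\tau_i}:\ e_i(u)\le1+\tau_i\ \text{ for all }i\Big\}.
$$

The feasible set is compact. We claim that $p^*<S$. Otherwise some feasible $u$ has $\sum_i(e_i(u)-1)/\tau_i\ge-m$. Each term of this sum is at most $1$, so each is at least $1-2m$. This contradicts Lemma 4.1.

Let $E_i$ be the matrix of the form $e_i/(1+\tau_i)$. The linear map $\Phi u:=(E_1^{1/2}u,\dots,E_m^{1/2}u)$ is injective. For $y=(y_1,\dots,y_m)\in(\mathbb R^N)^m$ and $\kappa>0$, define the quadratic form

$$
Q(y):=\sum_i(1+\tau_i^{-1})\|y_i\|^2-\kappa\operatorname{dist}(y,\operatorname{range}\Phi)^2 .
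$$

Then $Q(\Phi u)=\sum_ie_i(u)/\tau_i$. By compactness, the maximum of $Q$ subject to $\|y_i\|\le1$ tends to $p^*$ as $\kappa\to\infty$. Fix $\kappa$ so that this maximum is less than $S$.

Let the blocks of the MCP be $x_i=(y_i,h_i)\in\mathbb R^N\times\mathbb R^{Rw+1}$. Define $A$ by

$$
x^\top Ax:=Q(y)+\gamma\|x\|^2,\qquad \gamma>\kappa .
$$

Then $A$ is positive definite and $r^*<S+\gamma m$.

Consider a scheme of depth $R$ and width $w$ on $\mathbb R^n$. Pull its linear forms back along $u\mapsto(y,h)=(\Phi u,0)$. By Lemma 4.2, some leaf $F$ contains the images of two points $u^\pm$ that satisfy (4.2). Write $\bar e_i$ for the average of $e_i(u^+)$ and $e_i(u^-)$.

Let $\Lambda$ be feasible in (1.4) for this leaf. The space $L(F)$ has codimension at most $Rw$, so for each $i$ it contains a nonzero vector supported on the coordinates $h_i$. Testing $A-\Lambda$ on that vector gives $\lambda_i\ge\gamma$. Testing it on the images of $u^\pm$ and averaging gives the middle inequality in

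$$
S\le\sum_i\frac{\bar e_i}{\tau_i}\le\sum_i(\lambda_i-\gamma)\frac{\bar e_i}{1+\tau_i}\le\sum_i\lambda_i-\gamma m .
$$

The outer inequalities follow from (4.2). Thus $\beta(F)\ge S+\gamma m>r^*$, and this lower bound does not depend on the scheme. The last assertion follows by taking $R=\lfloor(m-6)/5\rfloor$. □

## 5 A finite certificate and a starting point

The leaves in Theorem 3.3 depend on at most $D:=(2m-4)w_m=O(m^{5/2})$ real parameters. Restricting these parameters to a grid gives a finite tree whose size is independent of $n$. In this section the semidefinite programs are assumed to be solved exactly.

**Corollary 5.1** *Let $A$ be positive definite, $m\ge3$ and $0<\varepsilon<1$. Using Algorithm 1, one can construct a set $\mathcal F$ of at most $(1+8\sqrt{mD}/\varepsilon)^D$ leaves such that*

$$
(1-\varepsilon)r^*\le\max_{F\in\mathcal F}\beta(F)\le r^* .
$$

*With $(m/\varepsilon)^{O(m^{3/2})}$ further evaluations of $r$ and one Horst–Jacobi step, one obtains $x\in\mathcal M$ with $r(x)\ge(1-2\varepsilon)r^*$.*

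*Proof* At a slice $F$, replace the columns of $U$ by an orthonormal basis of the span of their projections onto $L(F)$. This does not change the children. The vectors $u_1,u_2,\dots$ used along a branch are then orthonormal, and there are at most $D$ of them.

Let $\eta:=\varepsilon/(4\sqrt D)$. Keep only the children on which each new value $u_j^\top x$ is an integer multiple of $\eta$ of modulus at most $\sqrt m$. This gives the stated number of leaves. The upper bound on $\beta$ is Theorem 3.3(i).

Let $x^*$ be a global maximizer and put $z:=(1-\varepsilon/4)x^*$. Follow the branch obtained by rounding each $u_j^\top z$ towards zero to a multiple of $\eta$. Its leaf $F$ contains a point $z'$ with $\|z'-z\|\le\eta\sqrt D=\varepsilon/4$, and so $z'\in\mathcal B$. Every unit vector lies in $\mathcal B$, so $\|A\|_2\le r^*$. Hence

$$
\sqrt{r(z')}\ge\sqrt{r(z)}-\tfrac\varepsilon4\sqrt{r^*}=\big(1-\tfrac\varepsilon2\big)\sqrt{r^*},
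$$

and $\beta(F)\ge r(z')\ge(1-\varepsilon)r^*$.

For the second assertion, take a leaf in $\mathcal F$ with the largest $\beta$, and its space $V$ from Theorem 3.3(i). Some $\hat x\in V\cap\mathcal B$ has $r(\hat x)\ge(1-\varepsilon)r^*$; choose it to maximize $r$ on $V\cap\mathcal B$. The restriction of $A$ to $V$ has norm at most $r(\hat x)$. The same rounding argument in an orthonormal basis of $V$ therefore gives a grid of $(m/\varepsilon)^{O(m^{3/2})}$ points that contains some $y\in\mathcal B$ with $r(y)\ge(1-\varepsilon)r(\hat x)\ge(1-2\varepsilon)r^*$.

Finally put $x_i:=(Ay)_i/\|(Ay)_i\|$, or any unit vector if $(Ay)_i=0$. Then $x\in\mathcal M$, and by convexity $r(x)\ge r(y)+2(x-y)^\top Ay\ge r(y)$. □

The Horst–Jacobi iteration never decreases $r$. Started from this point, it stays within a factor $1-2\varepsilon$ of the global maximum, whatever the signs of the entries of $A$.

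## 6 Concluding remarks

The test $A-\Lambda\preceq0$ extends to a necessary and sufficient condition for global optimality in every MCP, once it is applied on the leaves of a branching scheme whose depth and width depend only on the number of sets. The depth required is of order $m$: for $m\ge11$ it lies between $\lfloor(m-1)/5\rfloor$ and $2m-4$. Theorem 2.1 gives the two previously known cases a common explanation. For two sets a parity argument suffices, and for nonnegative matrices the Perron–Frobenius theorem supplies the continuous choice of positive vectors. For general matrices that choice is supplied by the semidefinite solutions along a branch.

Several questions remain. The least total number of forms needed along a branch is at least of order $m$ and at most of order $m^{5/2}$, and we do not know its true order. The exact optimal depth is also open. The tree in Corollary 5.1 is far too large to enumerate in practice, and we have not analysed inexact semidefinite solutions. It would be useful to test the branching rule of Algorithm 1 inside a branch-and-bound method that prunes with the values found by the Horst–Jacobi iteration.
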